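# Making the Model Correct: An Exactly Truthful Online VCG Mechanism for Unknown Arrival Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The online VCG mechanism implements the optimal policy of a Markov Decision Process (MDP), provided that the center has a correct model of arrivals. We remove this requirement for Poisson arrivals of $d$ kinds of agents with unknown constant rates, values in $[0,1]$ and patience at most $D$, in any domain that allows agents to be excluded. The center learns during a single run of length $T$. It pads the reports with phantom agents so that the padded stream follows its published model *exactly*, whatever the true rates are. If reports are confidential, immediate truthful reporting is an exact Bayes-Nash equilibrium for every rate vector. When the total rate is at most one, the regret against the optimal policy that knows the rates is $O(d^{1/3}T^{2/3})+\tilde O(\sqrt{dDT})$. The first term is unavoidable even without incentives. If reports are public, truthfulness for all rates can force linear regret.

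## 1 Introduction

In online mechanism design, a center makes a sequence of decisions for self-interested agents who come and go. An agent may misstate its values and its departure, and it may wait before announcing itself. Parkes and Singh [1] showed that the value function of an MDP supplies payments that deter all of these manipulations. Their *online VCG mechanism* needs the true distribution of arrivals. They asked what can be done when the center has to learn it (see also [2]).

The obvious answer, to estimate the distribution and use the estimate, loses truthfulness. An estimated model is slightly wrong, and an agent who knows the market better can profit from the error. Reports also become data, so an agent can try to steer what is learned. Finally, there is only one run, and decisions such as selling inventory cannot be undone.

We show that the center does not need to find the correct model. It can publish an estimate and then make that estimate correct. It adds a small number of phantom agents, at a rate controlled by private counts of recent reports. Real and phantom agents together then form exactly the published Poisson process, even if the estimate is poor. The quality of the estimate affects welfare and has no bearing on truthfulness.

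Our one structural assumption on the domain is that any agent can be left unserved without disturbing the others. It covers the following problems.

**renewable resources.** Agents request channels or machines for several periods before a deadline.

**finite inventories.** Agents have combinatorial values for goods that are never replenished.

**irreversible commitments.** Serving one agent restricts, in an arbitrary way, who can be served later.

Our main contribution is the *adaptive VCG mechanism*, for Poisson arrivals of finitely many kinds with bounded values, bounded patience and confidential reports. It is exactly truthful for all arrival rates at once, never pays an agent, and never charges a truthful agent more than its realized value (Theorem 1). Its regret is optimal up to a constant factor when patience is short relative to the horizon (Theorems 2 and 4). It extends to real-valued types when each agent is served at most once (Corollary 3). We also show that the reports cannot be made public (Theorem 5). As in [1], the center is assumed able to solve its MDP.

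### 1.1 Related Work

Online mechanism design was formulated by Friedman and Parkes [3]. The online VCG mechanism [1] and the dynamic pivot mechanism [4] take the model as known. Parkes, Singh and Yanovsky [5] use a simulator of the true model and obtain approximate incentive compatibility. Gershkov and Moldovanu [6] show that Bayesian learning can make the optimal policy unimplementable with immediate payments. Gershkov, Moldovanu and Strack [7] show that learning with strategic arrivals can call for subsidies.

VCG mechanisms have been learned from repeated static rounds [8], in episodic MDPs [9] and in uniformly ergodic MDPs [10]. These works have a fixed population, and the two MDP results give approximate truthfulness. Huh and Kandasamy [11] obtain exact Nash incentive compatibility when learning over a sequence of static mechanisms. With strategic arrivals, Hajiaghayi, Kleinberg and Parkes [12] give constant-competitive auctions for identical goods. Chawla et al. [13] give a truthful scheduler with low regret against a finite family of mechanisms that are already truthful in dominant strategies. Our benchmark is the optimal MDP policy, which no dominant-strategy mechanism can approach in general (Theorem 5). We know of no earlier exactly truthful mechanism that approaches it in general domains without a model.

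We borrow three ideas. Replica-surrogate reductions [14, 15] feed an algorithm inputs of a prescribed law. They use many fresh samples for each agent, whereas a single run offers at most one. Our way of reusing samples rests on the reversibility behind Burke's theorem [16, 17]. Holding reports while the mechanism changes resembles the restart procedure of [13].

## 2 Preliminaries

Time runs over $[0,T]$, with $T\ge2$, and there are finitely many decision times. At each of them the center gives every agent a service from a finite set that includes a null service. The sequence of services given to one agent is its *plan*. A *domain* specifies which finite multisets of non-null plans are feasible. Feasibility does not depend on who holds a plan, so the center can *stall*: an early agent may be given any plan available to a later one. We assume the following throughout.

**Definition 1 (exclusion)** *The empty multiset is feasible, and removing a plan from a feasible multiset leaves it feasible.*

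There are $d$ kinds of agents. An agent of kind $\theta$ who arrives at time $a$ has value $v_{\theta,a}(y)\in[0,1]$ for plan $y$. This value is measurable in $a$, is zero for the null plan, and depends only on services in $(a,a+D]$, where $D\ge1$. A kind thus encodes both values and a departure time. Utility is value minus payment. Kinds arrive as independent Poisson processes with rates $\lambda=(\lambda_\theta)$. The center knows the functions $v_{\theta,a}$ but not $\lambda$. We write $|\cdot|$ for the $\ell_1$ norm.

An agent makes at most one report. It names a kind $\theta'$ at a time $\tau\ge a$, thereby claiming valuation $v_{\theta',\tau}$, and it can be served only after $\tau$. A report made at a decision time comes after that decision. Agents observe a *public record* specified by the mechanism, and may choose $\tau$ and $\theta'$ adaptively from it.

**Definition 2 (truthful for all rates)** *Add one agent $(\theta,a)$ to a Poisson$(\lambda)$ population that reports immediately and truthfully. A mechanism is truthful for all rates if, for every $\lambda$, $\theta$ and $a$, reporting $\theta$ at time $a$ maximizes that agent's expected utility given the public record at time $a$, almost surely.*

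By the Mecke formula [18], this is how a Poisson population looks to one of its members. The definition allows the agent to know $\lambda$, and by averaging it covers any prior over $\lambda$. The *regret* of a mechanism is $\mathrm{OPT}(\lambda)$ minus its expected total value under truthful reporting. Here $\mathrm{OPT}(\lambda)$ is the value of the best online policy that knows $\lambda$ and observes the true types.

We now define the MDP. An *entry* is a valuation submitted to the decision policy at some time. A state $s$ lists the entries so far with their partial plans, which must have a feasible completion. A *model* $G$ is a piecewise constant vector of rates, under which entries $v_{\theta,t}$ arrive as Poisson processes of rate $G_\theta(t)$. Let $V^G_t(s)$ be the largest expected final value of all entries, past and future, from state $s$ at time $t$. Backward induction gives an optimal policy $\pi^G$, and randomization cannot improve on it. Thus $\mathrm{OPT}(\lambda)=V^\lambda_0(\emptyset)$.

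For an entry $v$ added to $s$ at time $t$, put
$$U_t(v,s)=V^G_t(s+v)-V^G_t(s),$$
and let $\bar v$ be that entry's expected value under $\pi^G$ and $G$.

**Lemma 1 (bounded influence)** *We have $0\le U_t(v,s)\le\bar v$. For any models $G$ and $G'$,*
$$V^G_t(s)-V^{G'}_t(s)\le\int_t^T\big|(G(u)-G'(u))^+\big|\,du. \tag{1}$$

**Proof.** A policy may ignore an entry, so $U_t\ge0$. By exclusion, it may also simulate an entry that is absent, so $V^G_t(s)\ge V^G_t(s+v)-\bar v$.

Let $H=\min(G,G')$. Ignoring a random subset of entries gives $V^{G'}_t(s)\ge V^H_t(s)$. Simulating extra entries at rate $G-H$, each worth at most one, gives $V^H_t(s)\ge V^G_t(s)-\int_t^T|G-H|$. $\square$

The first two inequalities correspond to value-monotonicity and no-positive-externalities in [1]. They let us rescale the payment of [1] without changing its expectation.

**Definition 3 (online VCG payment)** *An entry $v$ that is added to $s$ at time $t$ and receives plan $y$ is charged $p=v(y)\,(1-U_t(v,s)/\bar v)$, or zero if $\bar v=0$.*

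Hence $0\le p\le v(y)$, the payment is known by the reported departure, and $Ep=\bar v-U_t(v,s)$ under the model. In the *ideal system* for $G$, the center follows $\pi^G$, charges these payments, and receives entries that really follow $G$. The next lemma is the argument of [1] in the form we need.

**Lemma 2 (ideal system)** *Start the ideal system in state $s$ at time $a$. An additional agent with valuation $v$ enters with any adaptively chosen valuation $v'$ at any stopping time $\tau\ge a$, or never enters. Then $E[v(y)-p]\le U_a(v,s)$, with equality if it enters $v$ at time $a$.*

**Proof.** Let $Z$ be the final value of all other entries, and let $s_\tau$ be the state just before the agent enters. Given the history at $\tau$, the expectation of $Z+v'(y)$ is $V^G_\tau(s_\tau+v')$. The expectation of $Z+p$ is therefore $V^G_\tau(s_\tau)$. This also holds if the agent never enters, with $\tau=T$ and $p=0$. Without the agent $V^G_t(s_t)$ is a martingale, so $E[Z+p]=V^G_a(s)$.

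The agent's strategy and $\pi^G$ together form a policy from state $s+v$ that stalls the agent until $\tau$. Hence $E[Z+v(y)]\le V^G_a(s+v)$, with equality for immediate truthful entry. Subtracting gives the claim. $\square$

## 3 The Padded Stream

In this section we turn reports of unknown rate $\lambda$ into entries of a chosen rate $g\in\mathbb R^d_{>0}$. Adding phantoms at rate $g-\hat\lambda$ for a fixed estimate $\hat\lambda$ leaves an error $\lambda-\hat\lambda$. Instead, we keep each report on record for an exponential time of mean $L$. The records form an infinite-server queue. In reversed time its arrivals are departures, and these occur at a rate the center knows exactly: the number of records divided by $L$.

Let $e_\theta$ be the unit vector of kind $\theta$. For $r\in\mathbb N^d$, put $\chi(r)=1$ if $r_\theta+1\le Lg_\theta$ for every $\theta$, and $\chi(r)=0$ otherwise. Terms whose argument has a negative coordinate are zero.

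**Definition 4 (register)** *A register holds counts $r\in\mathbb N^d$ and feeds an archive $b\in\mathbb N^d$. It runs as follows.*

1. *A report of kind $\theta$ is admitted as an entry if $\chi(r)=1$ and is rejected otherwise. In both cases $r$ then becomes $r+e_\theta$.*
2. *Each record in $r$ moves to $b$ at rate $1/L$.*
3. *Phantom entries of kind $\theta$ are made at rate $\phi_\theta(r)=g_\theta-\chi(r-e_\theta)\,r_\theta/L$. They leave $r$ and $b$ unchanged.*

The definition of $\chi$ ensures $\phi_\theta\ge0$. Admission does not depend on the kind reported. Let $P_u$ denote the law of independent Poisson counts with means $u\lambda_\theta$.

**Lemma 3 (one register)** *Let reports be Poisson$(\lambda)$, and start with independent $r\sim P_L$ and $b\sim P_u$. The probability that there is no entry by time $t$ and the counts are then $(r,b)$ equals*
$$\mu_t(r,b)=e^{-|g|t}P_L(r)P_{u+t}(b).$$
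*The density of the event that the first entry occurs at $t$, has kind $\theta$ and leaves counts $(r,b)$ equals $g_\theta\,\mu_t(r,b)$.*

**Proof.** The forward equation of the chain killed at the first entry is
$$\begin{aligned}\dot\mu(r,b)={}&-\mu(r,b)\Big(|\lambda|+\frac{|r|}L+\sum_\theta\phi_\theta(r)\Big)\\&+\sum_\theta\mu(r-e_\theta,b)\,\lambda_\theta\big(1-\chi(r-e_\theta)\big)+\sum_\theta\mu(r+e_\theta,b-e_\theta)\,\frac{r_\theta+1}{L}.\end{aligned}$$
The total $|r|+|b|$ never decreases. So the equations with $|r|+|b|\le n$ form a closed finite linear system, and the solution is unique.

Substitute the proposed $\mu_t$, and use the Poisson identity
$$\lambda_\theta P_L(r-e_\theta)=P_L(r)\,r_\theta/L. \tag{2}$$
The first sum on the second line becomes $\mu_t(r,b)\sum_\theta(1-\chi(r-e_\theta))r_\theta/L$. Added to the first line, it gives $-(|\lambda|+|g|)\mu_t(r,b)$. The last sum becomes $\sum_\theta\lambda_\theta\mu_t(r,b-e_\theta)$. Their total is the derivative of the proposed $\mu_t$, which proves the first claim.

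The density in the second claim is
$$\mu_t(r-e_\theta,b)\,\lambda_\theta\,\chi(r-e_\theta)+\mu_t(r,b)\,\phi_\theta(r),$$
and by (2) this equals $g_\theta\mu_t(r,b)$. $\square$

Thus an observer of the entries learns nothing about the counts, and the center can use them again. One difficulty remains. An admitted agent knows that its own report is in the register, where it lowers the later rate of phantoms. We therefore rest the register until that agent has left.

**Definition 5 (bank)** *A bank has $J\ge2$ registers in cyclic order, with common $g$ and $L$ and one archive. One register is on duty and the others are frozen. Whenever the register on duty makes an entry, real or phantom, it retires and the next takes over. If the next one retired at most $D$ time units ago, the bank instead closes permanently. A closed bank rejects all reports, adds them directly to the archive, and makes phantom entries at rate $g$.*

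**Lemma 4 (exact padding)** *Start a bank at time $0$ with independent registers of law $P_L$ and an empty archive, and feed it Poisson$(\lambda)$ reports. Let $\tau$ be a bounded, possibly randomized, stopping time for the history of entry times and kinds.*

*(a) The entries are Poisson$(g)$. Given their history up to $\tau$, the registers and the archive are independent, with laws $P_L$ and $P_\tau$ respectively.*

*(b) Suppose the bank is open at $\tau$ and an additional report is then made, with its kind chosen from the history. Given the history, it is admitted with probability $\rho=\sum_rP_L(r)\chi(r)$. Given also that it is admitted, the entries in $(\tau,\tau+D]$ are Poisson$(g)$.*

**Proof.** The entry times determine which register is on duty and whether the bank is closed. Suppose the counts have the stated product law just after some entry. By Lemma 3, the time and kind of the next entry are those of a Poisson$(g)$ process. The product law persists, both conditionally on no entry having occurred and conditionally on the next entry. For a closed bank these facts are immediate.

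Induction on the number of entries proves (a) at fixed times. The argument works for any initial register on duty and any earlier retirement times. Since the counts are right-continuous, approximating $\tau$ from above by discrete stopping times proves (a) in general.

In (b), admission depends only on the register on duty. By (a), this register has law $P_L$ and is independent of the other counts. Upon admission it retires, and it is not used during $(\tau,\tau+D]$. Replacing its content by a fresh draw from $P_L$ therefore leaves the entries in that interval unchanged. The replacement restores the product law, so the argument for (a) applies from $\tau$ onward. $\square$

## 4 The Adaptive VCG Mechanism

The mechanism runs in epochs of doubling length. The archive of each epoch supplies both the estimate and the registers of the next. Put
$$\ell=2\ln T,\qquad J=\lceil150(D+\ell)\rceil,$$
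and choose any $t_1\ge8dJ\ell$. Let $t_0=0$, and $t_{k+1}=2t_k$ for $k\ge1$.

Epoch $k$ is $(t_k,t_{k+1}]$. Its last $D$ time units are its *holding interval*, and the rest is its *active interval*. Everything stops at $T$. Let $n_k$ be the length of the active interval of epoch $k-1$, and let $L_k=n_k/(2J)$. Then $n_k\ge t_k/4$ and $L_k\ge t_k/(8J)\ge d\ell$.

**Definition 6 (adaptive VCG mechanism)** *In epoch $0$ there are no entries. Reports in its active interval are rejected and archived, and reports in its holding interval are held. Each epoch $k\ge1$ proceeds as follows.*

1. *At $t_k$, send each record of the last archive independently to a sample $N$ with probability $1/2$, or to each of $J$ new registers with probability $1/(2J)$. Set*
$$\hat\lambda_k=2N/n_k,\qquad g_{k,\theta}=\Big(\sqrt{\hat\lambda_{k,\theta}}+4\sqrt{\ell/L_k}\Big)^2.$$
*The model $G_k$ equals $g_k$ up to $t_{k+1}$ and $\hat\lambda_k$ afterwards.*
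2. *Enter the held reports at $t_k$, pricing each as if it were the last of them to enter. They are not recorded in any register or archive.*
3. *During the active interval, feed reports to a bank made of the new registers, with parameters $(g_k,L_k)$ and an empty archive. During the holding interval, hold the reports and make phantom entries at rate $g_k$.*
4. *Make decisions by $\pi^{G_k}$. Price this epoch's entries by Definition 3 with model $G_k$. Services assigned to phantoms are not delivered. Rejected agents receive and pay nothing.*

*The public record consists of the models, entries and decisions. It does not show the counts, the rejected reports, reports still being held, or which entries are phantoms.*

The delivered plans are feasible by exclusion.

**Theorem 1** *In the setting of Section 2, the adaptive VCG mechanism with this public record is truthful for all rates. Every payment is nonnegative, is at most the agent's realized reported value, and is determined by its reported departure.*

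**Proof.** The claims about payments follow from Definition 3. In particular, truthful reporting gives nonnegative utility.

We first check by induction that, given the public record at $t_k$, the new registers are independent with law $P_{L_k}$. The last archive has law $P_{n_k}$ given the earlier record. This is clear for $k=1$, and follows from Lemma 4(a) for later $k$. The phantoms and reports of the holding interval are independent of that archive. Poisson splitting then makes the registers independent of each other and of $N$. So Lemma 4 applies in every epoch, with an admission probability $\rho_k$ that is constant within the epoch.

*Arrival in the active interval of epoch $k$.* The agent values no decision after $t_{k+1}$. A report after the active interval can only bring later services, so it gives utility at most zero. A report to a closed bank gives zero. We may replace both by not reporting. If $k=0$, or the bank is closed on arrival, truthful reporting is therefore optimal.

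Otherwise, consider a strategy that reports at $\tau$ only while the bank is open. Until $\tau$ the agent has no effect on the mechanism, so the entries follow $G_k$. At $\tau$ it is admitted with probability $\rho_k$, whatever the history and the report. Given admission, the entries follow $G_k$ until $\tau+D\le t_{k+1}$, by Lemma 4(b) and the rule for the holding interval. The agent's true value and its payment are both determined by then.

Its expected utility is thus $\rho_k$ times that of the same strategy in the ideal system. By Lemma 2, immediate truthful reporting is optimal.

*Arrival in the holding interval that ends at $t_k$.* Let $v$ be the agent's valuation. Condition on the earlier record, on $G_k$, and on the state $s$ at $t_k$ including the other held reports. The agent affects none of these, and a held report does not affect the bank.

Truthful reporting gives $U=U_{t_k}(v,s)\ge0$. By Lemma 2, any other held report gives at most $U$. Now suppose the agent has not reported by $t_k$. Reports after the coming active interval are again useless, so the previous argument bounds its utility by $\rho_kU\le U$. $\square$

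The mechanism is thus *ex post* **individual-rational** and runs with **no deficit** on every path. The proof did not use any relation between $\hat\lambda_k$ and $\lambda$.

We turn to **efficiency**. Call a domain *renewable* if feasibility is a separate constraint on the services given at each decision time, each such constraint allowing exclusion.

**Theorem 2** *In the setting of Section 2, suppose $|\lambda|\le1$, and put $R=\sqrt{d\,(D+\ln T)\,T\ln T}$.*

*(a) With $t_1=\max(8dJ\ell,\ d^{1/3}T^{2/3})$, the regret is $O(d^{1/3}T^{2/3}+R)$.*

*(b) In a renewable domain, with $t_1=8dJ\ell$, the regret is $O(R)$.*

*The implied constants are absolute.*

**Proof.** If $t_1\ge T$, both bounds follow from $\mathrm{OPT}(\lambda)\le T$. So assume $t_1<T$, which gives $d<T$ and $8dJ\ell=O(R)$. For the last epoch, read $t_{k+1}$ as $T$. Let $W$ be the final value of all entries. The real agents receive at least $W$ minus the number of phantoms, and we bound these two quantities in turn.

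*Rejections.* Bernstein's inequality implies that a Poisson variable $X$ satisfies
$$\Pr\big[\pm(\sqrt X-\sqrt{EX})\ge\sqrt{2\ell}\,\big]\le e^{-\ell}=T^{-2} \tag{3}$$
for each sign. Apply (3) to a register count $r_\theta$, and to $N_\theta$, whose mean is $JL_k\lambda_\theta$. Except with probability $2T^{-2}$,
$$\sqrt{r_\theta+1}\le\sqrt{L_k\lambda_\theta}+\sqrt{2\ell}+1\le\sqrt{L_k\hat\lambda_{k,\theta}}+2\sqrt{2\ell}+1\le\sqrt{L_kg_{k,\theta}}.$$
Hence $E(1-\rho_k)\le2d/T^2\le2/T$.

Put $\varepsilon_k=\sqrt{d\ell/L_k}\le1$. By (3), $|\hat\lambda_k|\le4$ except with probability $T^{-2}$, and then $|g_k|\le(2+4\varepsilon_k)^2\le36$. The bank closes only if $J$ entries fall within $D$ time units. They would lie in one of at most $2T$ intervals $[iD,(i+2)D]$. Since $J\ge(\sqrt{72D}+\sqrt{2\ell})^2$, inequality (3) bounds the probability of closing by $T^{-2}+2/T\le3/T$.

A report in the active interval is therefore rejected with probability at most $5/T$. In expectation, at most five reports are rejected in each epoch $k\ge1$.

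*Phantoms.* By Cauchy–Schwarz and $E|\hat\lambda_k|=|\lambda|\le1$,
$$E|g_k|-|\lambda|\le8\varepsilon_k+16\varepsilon_k^2\le24\varepsilon_k.$$
Apart from held reports, entries occur at rate $|g_k|$ throughout the epoch. Subtracting the admitted reports, the expected number of phantoms in the epoch is at most
$$24\varepsilon_kt_k+D+5=O(\sqrt{dJ\ell\,t_k}).$$
These bounds sum to $O(R)$.

*The value of all entries.* Let $s_k$ be the state at $t_k$ before the held reports enter. Entering them cannot lower $V^{G_k}$, by Lemma 1. After that, $V^{G_k}_t$ evaluated at the current state is a martingale through the epoch, because the entries follow $G_k$. Moreover $G_k\ge\hat\lambda_k$, with equality after $t_{k+1}$. Using (1),
$$E\,V^{\hat\lambda_k}_{t_{k+1}}(s_{k+1})\ \ge\ E\,V^{\hat\lambda_k}_{t_k}(s_k). \tag{4}$$
We also have
$$E|\hat\lambda_k-\lambda|\le\sum_\theta\sqrt{2\lambda_\theta/n_k}\le\sqrt{8d/t_k}. \tag{5}$$

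For (a), replace $\hat\lambda_k$ by $\lambda$ on both sides of (4). By (1) and (5), this costs at most $2T\sqrt{8d/t_k}$. Inequality (1) also gives $V^\lambda_{t_1}(\emptyset)\ge\mathrm{OPT}(\lambda)-t_1$. Summing over epochs,
$$EW\ge\mathrm{OPT}(\lambda)-t_1-O\big(T\sqrt{d/t_1}\big),$$
which proves (a).

For (b), let $\Phi_k(\nu)$ be the optimal value when entries arrive at rate $\nu$ in epoch $k$ and at no other time. Write $V^0$ for the value with no future entries. For any constant rate vector $\nu$,
$$V^\nu_{t_k}(s_k)\ge V^0_{t_k}(s_k)+\Phi_k(\nu)+V^\nu_{t_{k+1}}(\emptyset)-2D|\nu|,$$
$$V^\nu_{t_{k+1}}(s_{k+1})\le V^0_{t_{k+1}}(s_{k+1})+V^\nu_{t_{k+1}}(\emptyset).$$
For the first inequality, ignore the entries in the $D$ time units after $t_k$ and after $t_{k+1}$. The three remaining groups value disjoint sets of decision times and can be served separately. By (1), the ignored entries cost at most $2D|\nu|$. For the second, each group alone can obtain its share of the joint optimum by simulating the other group. The same simulation gives $\mathrm{OPT}(\lambda)\le t_1+\sum_{k\ge1}\Phi_k(\lambda)$.

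Insert both inequalities into (4) with $\nu=\hat\lambda_k$, and use (1) and (5):
$$E\,V^0_{t_{k+1}}(s_{k+1})\ge E\,V^0_{t_k}(s_k)+\Phi_k(\lambda)-\sqrt{8dt_k}-2D.$$
Summing gives $EW\ge\mathrm{OPT}(\lambda)-O(R)$. $\square$

Neither bound depends on the number of states or services, and (a) needs no ergodicity or reset.

Exact truthfulness can also be kept for a continuum of values. In a *single-service domain*, a plan contains at most one non-null service, chosen from $m$ alternatives. An agent has one of $d$ patience levels, each at most $D$, and a private vector $w\in[0,1]^m$. It gains $w_x$ if it receives service $x$ before it departs.

**Corollary 3** *In a single-service domain, let types arrive as a time-homogeneous Poisson process with an arbitrary unknown finite intensity measure. There is a mechanism with confidential reports that has the guarantees of Theorem 1 for every such measure. For total rate at most one and fixed $d$, $D$ and $m$, its regret is $O(T^{1-1/(2m+3)})$.*

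**Proof.** Let $\sigma=1/\lceil T^{1/(2m+3)}\rceil$, and divide $[0,1]^m$ into cells of side $\sigma^2$. A kind is a patience level together with a cell. For each entry, real or phantom, whose cell has lower corner $u$, draw $z$ uniformly from $u+[-\sigma,\sigma^2]^m$. Give the entry the values $z_x^+$.

These marks are independent and have a known law given the kind. Once they are included in the model, all the preceding arguments apply. By exclusion, we may choose optimal policies that never give an entry a service worth zero to it.

*Keep* an agent who reported $w$ if $\xi=w-z$ lies in $[0,\sigma]^m$. Otherwise treat its entry as a phantom. For every report, the agent is kept with probability $(1+\sigma)^{-m}$, and $\xi$ is then uniform on $[0,\sigma]^m$. We may therefore regard both the keeping decision and $\xi$ as drawn in advance. A kept agent who receives $x$ pays $\xi_x$ in addition to $p$. Its total payment lies in $[0,w_x]$.

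Fix $\xi$, and let $v^\xi$ be the valuation with the agent's true patience and values $(w_x-\xi_x)^+$, where $w$ is now its true vector. A kept agent's utility is at most $v^\xi(y)-p$. If it is truthful, equality holds and its entry is $v^\xi$. Lemma 2 allows arbitrary reported valuations, so the proof of Theorem 1 applies.

Marked and true values within a cell differ by at most $2\sigma$. A policy for the marked process can simulate true types from their cells, so its optimum is at least the true optimum minus $2\sigma T$. Agents who are not kept cost at most $m\sigma T$, and kept agents receive at least their entries' values. Theorem 2(a), with $d\sigma^{-2m}$ kinds, completes the bound. $\square$

## 5 Lower Bounds

The leading term of Theorem 2(a) is the cost of learning when decisions are irreversible.

**Theorem 4** *For $d\ge2$ and integer $T\ge Cd$, with $C$ an absolute constant, there is a domain with $D=1$ in which every online algorithm that does not know $\lambda$ has regret $\Omega(d^{1/3}T^{2/3})$ for some $\lambda$ with $|\lambda|\le1$. This holds even if the algorithm observes the true types.*

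**Proof.** We may take $d$ even. Decisions occur at the integers, and kind $\theta$ has value one for service $\theta$ at the next decision time. Group the kinds in pairs. At most one of the two services of a pair may ever be supplied, in any quantity.

Let $\delta=(d/(12T))^{1/3}$. Give the kinds in each pair the rates $(1\pm\delta)/d$, with the better kind chosen independently and uniformly. The informed policy earns at least $T(1+\delta)/d$ from each pair.

Fix a pair. Let $\kappa$ be the time at which the algorithm first supplies one of its services, or $T$ if it never does. The arrivals of the pair in each period have second moment at most $4/d$. So the largest count over all periods has expectation at most $2\sqrt{T/d}$, and this bounds the earnings at time $\kappa$. Expected later earnings fall short of $T(1+\delta)/d$ by at least $\delta T/d$, unless $\kappa\le\delta T$ and the better kind was chosen.

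The relative entropy between the two orientations of the pair on $[0,\delta T]$ is
$$\delta T\cdot\frac{2\delta}d\,\ln\frac{1+\delta}{1-\delta}\le\frac{6\delta^3T}{d}=\frac12.$$
By Pinsker's inequality, an early correct choice has probability at most $3/4$. Summing over pairs, the average regret is at least $\delta T/8-\sqrt{dT}$. $\square$

The adaptive VCG mechanism is therefore minimax optimal, up to a constant, whenever also $(D+\ln T)\ln T\le(T/d)^{1/3}$. In this range, exact truthfulness costs at most a constant factor in regret.

The incentive condition of [1] lets an agent condition on all earlier reports, while ours shows it only the padded stream. Without a known model, some such restriction is needed.

**Theorem 5** *There is a renewable domain with $d=4$ and $D=20$ with the following property. If the public record contains all earlier reports, every mechanism with integrable payments that is truthful for all rates has regret $\Omega(T)$ at $\lambda=(\frac14,\frac14,\frac14,\frac14)$. The same holds for every dominant-strategy truthful mechanism with integrable payments.*

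**Proof.** Time is divided into blocks of length 20, with a decision at the middle and at the end of each. At each decision, each of the services $0$ and $1$ can go to one agent. *Route $j$* means receiving service $j$ at both decisions of a block.

Agents of kinds $\alpha$ and $\beta$ who arrive in the first half of a block value its two routes at $(\frac34,\frac12)$ and $(0,\frac14)$ respectively. An agent of kind $c_j$ who arrives in the second half has value one for service $j$ at the end of the block. All other arrivals have no value.

Suppose the first half contains exactly one report of kind $\alpha$ or $\beta$. Call each of the following a *mistake*:

- not starting $\alpha$ on route 0, or not starting $\beta$ on route 1;
- completing route 0 for $\alpha$ when a $c_0$ arrived in the second half;
- not completing a started route 1 for $\beta$ when no $c_1$ arrived in the second half.

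Under $\lambda$, each route is uncontested with probability $q=e^{-5/2}$, so each mistake falls short of the optimal decision by at least $q/4$. The blocks are independent decision problems. It suffices to bound the probability of a mistake in each block below by an absolute constant.

Let $\lambda'$ give rate $1/2$ to $c_0$ and rate $10^{-3}$ to the other kinds. Consider an agent arriving at time $a$ in the first half, after a report history $H$ that has no $\alpha$ or $\beta$ in this block. Let $x^\theta_j$ be its probability under $\lambda'$, given $H$, of receiving route $j$ when it reports $\theta$. Adding the incentive constraints between $\alpha$ and $\beta$ cancels the payments and gives
$$3x^\alpha_0+x^\alpha_1\ \ge\ 3x^\beta_0+x^\beta_1. \tag{6}$$
Dominant-strategy truthfulness also implies (6).

Let $A$ be the event that no further $\alpha$ or $\beta$ arrives in the first half, and the second half contains some $c_0$ and no $c_1$. Under $\lambda'$ it has probability at least $0.95$. Let $m_\theta$ be the probability under $\lambda'$, given $H$ and the report $\theta$, that $A$ and a mistake both occur. On $A$ without a mistake, $\alpha$ receives no route and $\beta$ receives route 1. So (6) gives
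$$3(m_\alpha+0.05)\ge0.95-m_\beta,$$
and hence $\max(m_\alpha,m_\beta)\ge0.2$.

Given the reports, the mechanism's behavior does not depend on the rates. The likelihood ratio of $\lambda'$ to $\lambda$ on the rest of the block has second moment at most an absolute constant $C'$. By Cauchy–Schwarz, one of the two reports leads to a mistake with probability at least $0.04/C'$ under $\lambda$.

This holds for almost every $H$ under $\lambda'$, and so also under $\lambda$, because the two laws have the same null sets. Integrating over the time and kind of the block's first $\alpha$ or $\beta$ arrival, a mistake has probability at least $(1-e^{-5})\cdot0.02/C'$. $\square$

## 6 Discussion

We have shown that an online VCG mechanism can learn its arrival model in the same run in which it uses it, and remain exactly truthful throughout. The center makes its model correct by padding, and the welfare lost to the padding is of lower order when patience is short.

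Three questions remain. First, our regret bound is sublinear only when patience is small relative to the horizon, and we do not know whether its dependence on $D$ is necessary. Second, Lemma 3 uses constant Poisson rates, and rates that drift in an unknown way will need another idea. Third, we solve each MDP exactly. Since the entries within an epoch have a known law, it is natural to ask whether padding can be combined with approximate planning.
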